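\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\newtheorem{proposition}{Proposition}
\newcommand{\cost}{\mathrm{cost}}

\title{Better worst-case spectral clustering\\ using fewer random signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral clustering can be accelerated by running $k$-means on a few low-pass filtered random signals instead of the Laplacian's first $k$ eigenvectors. This is usually seen as trading accuracy for speed. We show that, in the worst case, the accelerated algorithm finds much better cuts than the exact one. On every graph with $N$ nodes of strength at most $1$, $k$-means on $O(\log N)$ filtered signals returns clusters of mean cut ratio $O(\sqrt{\lambda_k}\log^2N)$ with high probability. No eigengap is needed, and the bound also holds for polynomial filters and for local optima of $k$-means. With exact eigenvectors, the bound is larger by a factor $k$, up to logarithms, and this loss is real: we construct regular graphs with $\lambda_k=O(k^{-2})$ on which classical spectral clustering has a mean cut ratio bounded away from zero.
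\end{abstract}

\noindent\textbf{Keywords:} spectral clustering, graph filtering, $k$-means, Cheeger inequality

\section{Introduction}

Spectral clustering~\cite{luxburg} describes each of the $N$ nodes of a graph by the first $k$ eigenvectors of the Laplacian, and then runs $k$-means. Tremblay, Puy, Borgnat, Gribonval and Vandergheynst~\cite{source} replace the eigenvectors by $\eta$ low-pass filtered random signals. They prove that $\eta=O(\log N)$ signals preserve the distances between nodes, use $\eta$ between $k$ and $3k$ in their experiments, and leave open how the random and polynomial approximations affect the clusters. Analyses of such methods are of two kinds. Some compare distances or $k$-means costs with those of the exact embedding~\cite{csc,ramasamy,boutsidis,mmr}. Others, like those of the exact algorithm~\cite{psz,ms}, assume a well-clustered graph with a large eigengap~\cite{macgregor}. Without an eigengap, the higher-order Cheeger inequalities~\cite{lot,lrtv,li} provide sets of conductance $O(\sqrt{\lambda_k\log k})$, but they rely on purpose-built roundings. Lee, Oveis Gharan and Trevisan~\cite{lot} ask whether $k$-means itself can be analysed in that setting.

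We ask whether the accelerated algorithm can be \emph{better} than the algorithm it approximates, when both are judged by the cuts they return. In the worst case it is, by a polynomial factor. For graphs of maximal strength $1$, we bound the worst-case quotient of the output's mean cut ratio by $\sqrt{\lambda_k}$. It is:
\begin{itemize}
\item $O(\log^2N)$ with $\eta=\lceil120\log N\rceil$ random signals;
\item $\Omega(k^{3/4}/\log^{1/4}k)$ with $\eta=2k$ random signals;
\item $\Omega(k)$ and $O(k\log N)$ with the exact eigenvectors.
\end{itemize}
The lower bounds hold on regular graphs with $N\le k^4$. To our knowledge, the upper bounds are the first Cheeger inequalities for the output of $k$-means that hold on all graphs. They answer the question of~\cite{lot} for the algorithm without row normalization.

The reason is that, in low dimension, $k$-means cannot leave many nodes nearly tied between two centroids: some of them could be moved together at a profit. This idea is related to Pollard's second-order analysis of $k$-means~\cite{pollard} and to Hartigan's method~\cite{hartigan}. We combine it with the merge and split moves of~\cite{isodata}, and with a bound on the flow through the cut, in the spirit of the one used for a single eigenvector in~\cite{kll}.

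Section~\ref{sec:back} fixes notations. Section~\ref{sec:kmeans} proves two deterministic properties of $k$-means, from which Section~\ref{sec:cheeger} derives the upper bounds. Section~\ref{sec:examples} gives the lower bounds, and Section~\ref{sec:conc} concludes.

\section{Background}
\label{sec:back}

Let $\mathcal G$ be a connected undirected graph on $N$ nodes, with weights $W_{ij}\ge0$ and maximal strength $s=\max_i\sum_{j\ne i}W_{ij}$. Let $2\le k\le N$. For matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. Logarithms are natural.

\subsection{Cuts and the graph spectrum}

The combinatorial Laplacian $\bm L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N\le2s$ and orthonormal eigenvectors $\bm\chi_l$. We write $\bm U=(\bm\chi_1|\cdots|\bm\chi_k)$. The cut ratio of a set $S$, and the mean cut ratio of a partition $\mathcal C=\{S_1,\dots,S_k\}$, are
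\[
\phi(S)=\frac1{|S|}\sum_{i\in S,\,j\notin S}W_{ij},\qquad \Phi(\mathcal C)=\frac1k\sum_{a=1}^k\phi(S_a).
\]
Thus $k\Phi$ is the RatioCut objective, of which spectral clustering is a relaxation~\cite{luxburg}. If all strengths are $1$, then $\phi$ is the conductance. Every partition satisfies $\lambda_k\le2\max_a\phi(S_a)$~\cite{lot}, so $\lambda_k$ is small whenever $k$ good clusters exist.

\subsection{Classical and accelerated spectral clustering}

Let $\bm X\in\mathbb R^{N\times\eta}$ have rows $\bm x_i$. For a partition with sizes $n_a$ and centroids $\bm c_a$, let $\bm\Pi$ be the orthogonal projector on the signals that are constant on each cluster. The $k$-means cost is
\begin{equation}
\label{eq:cost}
\cost_{\bm X}(\mathcal C)=\|\bm X-\bm\Pi\bm X\|^2=\sum_a\frac1{2n_a}\sum_{i,j\in S_a}\|\bm x_i-\bm x_j\|^2 .
\end{equation}
The \emph{classical} algorithm minimizes it for $\bm X=\bm U$. The \emph{accelerated} algorithm minimizes it for $\bm X=\bm H\bm R$, where $\bm H=h(\bm L)$ is a graph filter and $\bm R\in\mathbb R^{N\times\eta}$ has independent $\mathcal N(0,1/\eta)$ entries.

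We call $h$ \emph{admissible} if $|h(\lambda_l)|\ge\frac12\max_{l'}|h(\lambda_{l'})|>0$ for all $l\le k$. Its \emph{bandwidth} is
\[
\bar\lambda=\|\bm L\bm H\|/\|\bm H\| .
\]
The ideal low-pass, which is the indicator of $[0,\lambda_k]$, is admissible and has $\bar\lambda\le\lambda_k$.

We use two standard facts on a matrix $\bm A\in\mathbb R^{\eta\times n}$ with independent $\mathcal N(0,1/\eta)$ entries~\cite{achlioptas,ds}. For a fixed $\bm y$ and $0<\epsilon\le1/2$,
\begin{align}
\mathbb P\big(\,\big|\|\bm A\bm y\|^2-\|\bm y\|^2\big|>\epsilon\|\bm y\|^2\big)&\le2e^{-\eta\epsilon^2/6},\label{eq:jl}\\
\mathbb P\big(\|\bm A\|_{\rm op}>2+\sqrt{n/\eta}\,\big)&\le e^{-\eta/2}.\label{eq:op}
\end{align}

\subsection{Local optima of $k$-means}
\label{subsec:local}

Fix a family $\Theta\subset\{\pm1\}^\eta$ of $O(\eta^2)$ vectors whose coordinates are unbiased and $4$-wise independent~\cite{abi}. For $\bm\theta$ uniform in $\Theta$, the variable $Z=\langle\bm\theta,\bm y\rangle$ has $\mathbb EZ=0$, $\mathbb EZ^2=\|\bm y\|^2$ and $\mathbb EZ^4\le3\|\bm y\|^4$. H\"older's inequality gives $\mathbb E|Z|\ge\|\bm y\|/\sqrt3$, hence $\mathbb E\max(Z,0)\ge\|\bm y\|/\sqrt{12}$.

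For a subset $T$ of a cluster with centroid $\bm c$, let $T^{\bm\theta}=\{i\in T:\langle\bm\theta,\bm x_i-\bm c\rangle>0\}$. This set is never the whole cluster. Summing the last inequality over $T$ and using $\|\bm\theta\|^2=\eta$, we find $\bm\theta\in\Theta$ such that
\begin{equation}
\label{eq:half}
\Big\|\sum_{i\in T^{\bm\theta}}(\bm x_i-\bm c)\Big\|^2\ge\frac1{12\eta}\Big(\sum_{i\in T}\|\bm x_i-\bm c\|\Big)^2 .
\end{equation}

The \emph{margin} of a node $i\in S_a$ is
\[
M_i=\min_{b\ne a}\|\bm x_i-\bm c_b\|^2-\|\bm x_i-\bm c_a\|^2 .
\]
We consider two kinds of moves, with ties broken by any fixed rule.
\begin{enumerate}
\item \emph{Transfer.} Take one node of a cluster of size at least two, or a set $T^{\bm\theta}$ with $T=\{i\in S_a:M_i\le t\}$ for some $a$ and $t$. Send each of these nodes to its nearest other centroid.
\item \emph{Merge and split.} Merge two clusters. In the resulting partition, let $T$ consist of the $j$ nodes of some cluster that are farthest from its centroid. Make a nonempty $T^{\bm\theta}$ a new cluster.
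\end{enumerate}
For $\zeta\ge0$, a partition into $k$ nonempty clusters is a \emph{$\zeta$-local optimum} if no move lowers its cost by more than $\zeta$. A global optimum is a $0$-local optimum.

\section{The cuts of $k$-means}
\label{sec:kmeans}

In this section, $\bm X\in\mathbb R^{N\times\eta}$ is arbitrary and $\mathcal C$ is a $\zeta$-local optimum. We measure the separation of cluster $a$ by
\[
\Delta_a=\min_{b\ne a}\|\bm c_a-\bm c_b\|,\qquad\omega_a=n_a\Delta_a^2 .
\]

\subsection{Separated clusters have small cuts}

\begin{proposition}
\label{prop:cut}
We have
\[
\sum_{a=1}^k\omega_a\,\phi(S_a)^2\le200\,\eta s\,\big(2\langle\bm\Pi\bm X,\bm L\bm X\rangle+\zeta Ns\big).
\]
\end{proposition}

\begin{proof}
We bound the number of nodes of small margin, and then the weight of the cut edges that leave the other nodes.

Let $T'$ be a nonempty proper subset of $S_a$, and send its nodes to their nearest other centroids. With the centroids kept fixed, the cost changes by $\sum_{i\in T'}M_i$. Recentering $S_a\setminus T'$ then saves $\|\sum_{i\in T'}(\bm x_i-\bm c_a)\|^2/(n_a-|T'|)$. Write $M_i'=M_i+\zeta$. For every transfer, local optimality gives
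\begin{equation}
\label{eq:transfer}
\frac1{n_a}\Big\|\sum_{i\in T'}(\bm x_i-\bm c_a)\Big\|^2\le\sum_{i\in T'}M_i' .
\end{equation}
In particular, $M_i'\ge0$ for all $i$ (this is immediate if $i$ is alone in its cluster).

Suppose that $\Delta_a>0$. For $t>0$, let $T=\{i\in S_a:M_i'\le t\Delta_a^2\}$. We claim that
\begin{equation}
\label{eq:margin}
|T|\le50\,\eta\,t\,n_a .
\end{equation}
We may assume $t\le1/50$. For $i\in T$ and $r_i=\|\bm x_i-\bm c_a\|$, the triangle inequality gives $\Delta_a\le r_i+(r_i^2+t\Delta_a^2)^{1/2}$. Hence $r_i\ge(1-t)\Delta_a/2\ge0.49\Delta_a$. Equations~\eqref{eq:half} and~\eqref{eq:transfer} yield
\[
\frac{(0.49\Delta_a|T|)^2}{12\eta n_a}\le|T|\,t\Delta_a^2,
\]
which proves~\eqref{eq:margin}.

Let $F_a=\sum_{i\in S_a,\,j\notin S_a}W_{ij}M_i'$. The edges leaving $S_a$ from $T$ weigh at most $s|T|$, and the others at most $F_a/(t\Delta_a^2)$. Thus $\phi(S_a)\le50\eta st+F_a/(t\omega_a)$. Optimizing over $t$ gives
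\[
\omega_a\,\phi(S_a)^2\le200\,\eta s\,F_a,
\]
which also holds if $\Delta_a=0$.

Finally, for $i\in S_a$ and $j\in S_b$ with $a\ne b$,
\begin{align*}
M_i+M_j&\le\|\bm x_i-\bm c_b\|^2-\|\bm x_i-\bm c_a\|^2+\|\bm x_j-\bm c_a\|^2-\|\bm x_j-\bm c_b\|^2\\
&=2\langle\bm c_a-\bm c_b,\bm x_i-\bm x_j\rangle .
\end{align*}
Multiplied by $W_{ij}$ and summed over the cut edges, the right side equals $2\langle\bm\Pi\bm X,\bm L\bm X\rangle$. The total edge weight is at most $Ns/2$, so $\sum_aF_a\le2\langle\bm\Pi\bm X,\bm L\bm X\rangle+\zeta Ns$.
\end{proof}

\noindent\textbf{Consequence:} Take $k=2$, $\bm X=\bm\chi_2$ and a global optimum. Then $\langle\bm\Pi\bm X,\bm L\bm X\rangle=\lambda_2\frac{n_1n_2}N\Delta_a^2\le\lambda_2\omega_a$, and $\omega_a>0$. Both clusters therefore satisfy $\phi(S_a)\le20\sqrt{s\lambda_2}$. The single threshold chosen by $2$-means obeys Cheeger's inequality, with no sweep over the other thresholds.

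\subsection{Few clusters are poorly separated}

\begin{proposition}
\label{prop:sep}
Order the clusters so that $\omega_1\le\dots\le\omega_k$. For each $j\le k$, there is a partition into $k-\lceil j/3\rceil$ clusters whose cost is at most $13\,k\eta\log(eN)\,(\omega_j+\zeta)$.
\end{proposition}

\begin{proof}
Merge $S_1$ with the cluster of nearest centroid. The cost rises by at most $\omega_1$. In any cluster of the new partition, let $r_1\ge r_2\ge\cdots$ be the distances to the centroid $\bm c$, and let $T$ consist of the $l$ farthest nodes. If $r_l>0$, then by~\eqref{eq:half}, splitting off some $T^{\bm\theta}$ saves at least
\[
\frac1{|T^{\bm\theta}|}\Big\|\sum_{i\in T^{\bm\theta}}(\bm x_i-\bm c)\Big\|^2\ge\frac{l\,r_l^2}{12\eta}.
\]
Local optimality forces $r_l^2\le12\eta(\omega_1+\zeta)/l$. We sum over $l$ and over the clusters. Since merging did not lower the cost,
\[
\cost_{\bm X}(\mathcal C)\le12\,k\eta\log(eN)\,(\omega_1+\zeta).
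\]

Now draw an arrow from each cluster of $\mathcal C$ to the cluster of nearest other centroid. Each subgraph of this graph has at most as many edges as vertices, so the graph is $3$-colourable. Among the first $j$ clusters, we can thus choose $\lceil j/3\rceil$ with no arrow between them. Merge each chosen cluster into the one it points to. Each adds at most $\omega_j$ to the cost, so the total increase is at most $k\omega_j$.
\end{proof}

\section{A Cheeger inequality for filtered signals}
\label{sec:cheeger}

\subsection{Main bound}

We allow the tolerance $\zeta_0=\|\bm X\|\,\|\bm L\bm X\|/(10^4\eta N^3s)$, which can be computed from the filtered signals.

\begin{proposition}
\label{prop:main}
Let $h$ be admissible with bandwidth $\bar\lambda$, and let $\eta\ge120\log N$. With probability at least $1-1/N$, every $\zeta_0$-local optimum $\mathcal C$ for $\bm X=\bm H\bm R$, and in particular every global optimum, satisfies
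\begin{equation}
\label{eq:main}
\Phi(\mathcal C)\le600\,\eta\,\sqrt{s\,\bar\lambda\,\log(eN)\log(ek)} .
\end{equation}
For $\bm X=\bm U$, the same bound always holds, with $k$ in place of $\eta$ and $\lambda_k$ in place of $\bar\lambda$.
\end{proposition}

\begin{proof}
Apply~\eqref{eq:jl} with $\epsilon=1/2$ to the rows of $\bm H$, to their pairwise differences, and to the rows of $\bm L\bm H$. The failure probability is at most $N(N+3)N^{-5}\le1/N$. Otherwise, by~\eqref{eq:cost},
\begin{equation}
\label{eq:event}
\cost_{\bm X}\ge\tfrac12\cost_{\bm H},\qquad\|\bm X\|^2\le\tfrac32\|\bm H\|^2,\qquad\|\bm L\bm X\|^2\le\tfrac32\|\bm L\bm H\|^2 .
\end{equation}
These inequalities also hold for $\bm X=\bm U$ and $\bm H=\bm U\bm U^\top$, so we treat both cases together.

We have $\langle\bm\Pi\bm X,\bm L\bm X\rangle\le\|\bm X\|\|\bm L\bm X\|\le\frac32\bar\lambda\|\bm H\|^2$ and $\zeta_0Ns\le\bar\lambda\|\bm H\|^2$. Proposition~\ref{prop:cut} gives
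\begin{equation}
\label{eq:first}
\sum_a\omega_a\,\phi(S_a)^2\le800\,\eta s\bar\lambda\|\bm H\|^2 .
\end{equation}

A partition into $k-i$ clusters has a projector of rank $k-i$. Its cost for $\bm H$ is therefore at least the sum of all but the $k-i$ largest squared singular values of $\bm H$. By admissibility, $i$ terms of this sum are at least a quarter of the largest squared singular value. The sum is thus at least $i\|\bm H\|^2/(4k)$. With $i=\lceil j/3\rceil$, Equation~\eqref{eq:event} and Proposition~\ref{prop:sep} give
\[
\omega_j+\zeta_0\ge\frac{jQ}{312},\qquad\text{where }Q=\frac{\|\bm H\|^2}{k^2\eta\log(eN)} .
\]
Since $\bar\lambda\le2s$ and $k^2\log(eN)\le N^3$, we have $\zeta_0\le3\cdot10^{-4}Q$. Hence $\omega_j\ge jQ/400$ and $\sum_j1/\omega_j\le400\log(ek)/Q$. By~\eqref{eq:first} and the Cauchy--Schwarz inequality,
\[
\Big(\sum_a\phi(S_a)\Big)^2\le320000\,k^2\eta^2s\bar\lambda\log(eN)\log(ek).\qedhere
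\]
\end{proof}

\noindent\textbf{Consequence:} With the ideal low-pass and $\eta=\lceil120\log N\rceil$, the accelerated algorithm achieves $\Phi=O(\sqrt{s\lambda_k}\log^2N)$ on every graph.

\medskip
\noindent\textbf{Note on the choice of $\eta$.} The proof only uses~\eqref{eq:event}, and only for partitions into fewer than $k$ clusters. By~\cite{mmr}, a Gaussian projection to $C\log k$ or more dimensions, with $C$ an absolute constant, keeps at least half of the cost of all such partitions with probability at least $0.95$. The two squared norms in~\eqref{eq:event} have relative variance at most $2/\eta$. So, for $C$ large enough, \eqref{eq:main} holds with probability at least $0.9$ as soon as $\eta\ge C\log k$.

\subsection{Polynomial filters}

Without an eigengap, a polynomial of moderate order need not be close to the ideal low-pass on the spectrum. Proposition~\ref{prop:main} does not require it to be. Given any $\tilde\lambda\ge\lambda_k$, there is an admissible polynomial filter with $\bar\lambda\le\sqrt6\,\tilde\lambda$, of order
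\[
m=O\Big(1+\sqrt{\lambda_N/\tilde\lambda}\,\log\big(2+N\lambda_N/\tilde\lambda\big)\Big).
\]

If $\tilde\lambda>\lambda_N/2$, take $h=1$. Otherwise we use the following result~\cite{gslw}: for $\kappa>0$ and $0<\delta<1/2$, some polynomial $P$ of degree $O(\kappa^{-1}\log(1/\delta))$ is bounded by $1$ on $[-2,2]$ and is within $\delta$ of $\mathrm{sign}(y)$ for $\kappa\le|y|\le2$. Take $\kappa=\frac15(\tilde\lambda/\lambda_N)^{1/2}$ and $\delta=\tilde\lambda/(\lambda_N\sqrt N)$, and set
\[
h(\lambda)=\tfrac12\big[P(6\kappa+y)+P(6\kappa-y)\big],\qquad y=\sqrt{\lambda/\lambda_N}.
\]
This expression is even in $y$, so it is a polynomial in $\lambda$. It satisfies $|h|\le1$ on $[0,\lambda_N]$, $h\ge1/2$ on $[0,\tilde\lambda]$ and $|h|\le\delta$ on $[2\tilde\lambda,\lambda_N]$. Hence $h$ is admissible, $\|\bm H\|^2\ge1/2$, and $\|\bm L\bm H\|^2\le4\tilde\lambda^2\|\bm H\|^2+\tilde\lambda^2\le6\tilde\lambda^2\|\bm H\|^2$.

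\subsection{Complexity of the local search}

Exact $k$-means is NP-hard, but a $\zeta_0$-local optimum is easy to reach. Start from any partition into $k$ clusters, and apply moves as long as one saves more than $\zeta_0$. There are $O(k^2N\eta^2)$ moves to examine at each step. The initial cost is at most $\|\bm X\|^2$, so there are at most $\|\bm X\|^2/\zeta_0$ steps. On the event used in the proof of Proposition~\ref{prop:main}, we also have $\|\bm L\bm X\|^2\ge\frac12\|\bm L\bm H\|^2$, and the number of steps is $O(\eta N^3s/\bar\lambda)$. The bound~\eqref{eq:main} is thus attained in time polynomial in $N$, $\eta$ and $s/\bar\lambda$, by a search that never evaluates a cut.

\section{Worst-case graphs}
\label{sec:examples}

\subsection{Too many signals}

The bound~\eqref{eq:main} deteriorates as $\eta$ grows. We now show that the algorithm does too. We use the ideal low-pass, and write $\eta=\infty$ for the classical algorithm.

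\begin{proposition}
\label{prop:lower}
There are absolute constants $c,C>0$ and infinitely many $k$ for which the following holds. For each $\eta$ with $C\log k\le\eta\le\infty$, there is a connected graph with $N\le k^4$ nodes, all of strength $1$, such that
\[
\lambda_k\le\frac{C}{\min(k,\eta)}\Big(\frac1k+\sqrt{\frac{\log k}\eta}\,\Big),\qquad\lambda_{k+1}\ge1.9\,\lambda_k .
\]
On this graph, with probability at least $1-1/k$ (always if $\eta=\infty$), the $k$-means optimum is unique and has $\Phi\ge c$.
\end{proposition}

The graph is a large, weakly connected grid, to which small groups of nodes are attached. The grid supplies $k$ low frequencies but attracts fewer than $k$ centroids. The spare centroids go to the small groups, where they separate strongly connected pairs.

\begin{proof}
\emph{Step 1: the graph.} Let $K=10^4$ and $k=(K+1)n$. Put
\[
\epsilon=6\sqrt{\log k/\eta},\qquad\sigma=10(\epsilon+1/n),\qquad\tau=9/\min(n,\eta).
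\]
For $n$ and $C$ large, $\sigma\le10^{-3}$ and $K\tau\le10^{-3}$. Define
\begin{gather*}
\lambda_*=K\sigma\tau,\qquad\rho=\lambda_*+\frac{\sigma}{4(1-\sigma)},\qquad\rho'=\frac\rho{2-\sigma},\qquad\beta=\frac{\rho'}{\rho-\lambda_*},\\
\nu=\frac{(K+1)\tau\rho}K,\qquad\nu'=\frac{\tau\beta}K\Big[\rho\Big(1-\frac{1-\sigma}{n-1}\Big)+K\rho'\Big],\qquad\alpha=\lambda_*-\nu+\nu' .
\end{gather*}
Then $2\lambda_*\le\rho\le\sigma/2$, $0.5\le\beta\le0.51$, and $0\le\nu'\le\nu\le\lambda_*/K$.

We first build a graph on \emph{classes}, each of which has a mass $\mu$. For distinct $a,b\in\{1,\dots,n\}$, there are:
\begin{itemize}
\item grid classes $(a,l,z)$ with $1\le l\le K$ and $1\le z\le n+1$, of mass $1/(n+1)$;
\item a core $o_a$, of mass $K\tau$;
\item a tie $t_{ab}$, of mass $\tau/(n-1)$.
\end{itemize}
Fixing $(a,l)$, $z$ or $a$ defines respectively a \emph{row}, a \emph{column} or a \emph{block} of the grid. Cores and ties are called \emph{small}.

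For symmetric weights $w$, let $\mathcal Lf(v)=\mu(v)^{-1}\sum_{v'}w(v,v')(f(v)-f(v'))$. Joining $v$ to a set $B$ \emph{at rate $r$} means spreading a weight $r\mu(v)$ evenly over $B$. This contributes $r(f(v)-\mathrm{mean}_Bf)$ to $\mathcal Lf(v)$. We join:
\begin{itemize}
\item each grid class to its row at rate $\alpha$, and to its column at rate $\alpha$;
\item $t_{ab}$ to $t_{ba}$ at rate $1/4$;
\item $t_{ab}$ to block $a$ at rate $\rho$;
\item $o_a$ to block $a$ at rate $\rho'$, and to the whole grid at rate $\rho-\rho'$.
\end{itemize}
The first two rules are symmetric: each pair receives its weight once, and loops are dropped. By the last two, a class of block $a$ is joined to $\{t_{ab}\}_b$ at rate $\tau\rho/K$, to $o_a$ at rate $\tau\rho'$, and to the set of all cores at rate $\tau(\rho-\rho')$. These three rates add up to $\nu$.

Let $N_0=2(n^2-1)\min(n,\eta)$. Replace each class $v$ by $N_0\mu(v)\ge2$ twin nodes, and spread the weight $N_0w(v,v')$ evenly between the twins of $v$ and those of $v'$. All strengths are below $1/2$. Raise them to $1$ by adding uniform weights inside each class. The resulting graph is connected and has $N\le N_0k\le k^4$ nodes. Its Laplacian acts as $\mathcal L$ on signals that are constant on classes, and its other eigenvalues are at least $1$. We may therefore normalize eigenvectors in $\ell^2(\mu)$ and weight the cost by $\mu$.

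\smallskip
\emph{Step 2: the spectrum.} Consider the functions that vanish on the small classes and sum to zero on each block. They split into three eigenspaces:
\begin{itemize}
\item functions of the row, with eigenvalue $\alpha+\nu$ and dimension $(K-1)n$;
\item functions of the column, with eigenvalue $\alpha+\nu$ and dimension $n$;
\item functions with zero row and column sums, with eigenvalue $2\alpha+\nu$.
\end{itemize}
The orthogonal complement consists of the functions that are constant on each block. Those among them that vanish on the grid form a subspace of codimension $n$, on which the Rayleigh quotient is at least $\rho$. So the complement carries at most $n$ eigenvalues below $\rho$.

One of them is $0$. To find the others, take $\bm y\in\mathbb R^n$ with zero sum and set
\[
f=y_a\text{ on block }a,\qquad f(o_a)=\beta y_a,\qquad f(t_{ab})=\beta\big(y_a+(1-\sigma)y_b\big).
\]
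At the ties, $\mathcal Lf=\lambda_*f$ follows from $\sigma/4=(1-\sigma)(\rho-\lambda_*)$ and $\beta(\sigma/4+\rho-\lambda_*)=\rho$. At the cores it follows from $\beta(\rho-\lambda_*)=\rho'$, and on the grid from $\alpha+\nu-\nu'=\lambda_*$. Moreover $\sum_v\mu(v)f(v)^2=K'\|\bm y\|^2$, where
\[
K'=K+\beta^2\tau\Big[K+1+(1-\sigma)^2-\frac{2(1-\sigma)}{n-1}\Big]\in[K,K+1].
\]
We have found $k$ eigenvalues at most $1.01\lambda_*$, and all the others are at least $1.99\lambda_*$. This proves the claims on $\lambda_k$ and $\lambda_{k+1}$.

\smallskip
\emph{Step 3: the features.} In three mutually orthogonal spaces, with canonical basis vectors $\bm e$, let
\[
\bm v_a=\bm e_a-\tfrac1n\bm 1,\qquad\bm p_{al}=\bm e_{al}-\tfrac1K\textstyle\sum_{l'}\bm e_{al'},\qquad\bm q_z=\bm e_z-\tfrac1{n+1}\bm 1 .
\]
Up to an isometry, the classical features of $(a,l,z)$, $o_a$ and $t_{ab}$ are respectively
\[
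\frac{\bm v_a}{\sqrt{K'}}+\bm p_{al}+\sqrt{\frac{n+1}{Kn}}\,\bm q_z,\qquad\frac{\beta\bm v_a}{\sqrt{K'}},\qquad\frac{\beta(\bm v_a+(1-\sigma)\bm v_b)}{\sqrt{K'}} .
\]
The algorithm clusters their images under a map $\bm A$. This is the identity if $\eta=\infty$, and the Gaussian matrix $\bm R^\top\bm U$ otherwise. We need three properties:
\begin{enumerate}
\item[(i)] squared distances between features change by factors in $[1/2,3/2]$;
\item[(ii)] $|\langle\bm A\bm v_a,\bm A\bm v_b\rangle-1_{a=b}|\le\sigma/10$ for all $a,b$;
\item[(iii)] $\|\bm A\bm q\|^2\le\tau n\|\bm q\|^2$ on the $n$-dimensional span of the $\bm q_z$.
\end{enumerate}
They hold for the identity. In the Gaussian case, (i) and (ii) follow from~\eqref{eq:jl}, applied to the differences of features and to the vectors $\bm v_a\pm\bm v_b$. There are at most $k^4$ such vectors. Property (iii) follows from~\eqref{eq:op}. The failure probability is at most $2k^{-2}+e^{-\eta/2}\le1/k$.

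\smallskip
\emph{Step 4: each row is a cluster.} Let $\Gamma=2\tau/K$. Consider any partition that minimizes the cost plus $\Gamma$ times the number of clusters, this number being free. We will determine this partition and see that it has $k$ clusters. It is then the unique $k$-means optimum.

Each node is strictly closer to its own centroid than to any other. Indeed, moving it and recentering would otherwise lower the cost, unless two centroids coincide, in which case merging them saves $\Gamma$. In particular, twins stay together.

Call \emph{islands} the $Kn$ rows and the set of all small classes. By (i), islands have diameter at most $0.025$ and are at least $0.7$ apart. Each core is at squared distance at most $\Gamma/(K\tau)=2/K^2$ from its centroid, since it would otherwise pay to make it a new cluster. So all small classes are within $0.1$ of their centroids. The same is true of the grid classes: otherwise, making the whole row (of mass $1$) a new cluster would save at least $0.075^2-0.025^2>\Gamma$. Hence no cluster meets two islands.

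Before $\bm A$ is applied, the scatter matrix of a row is $1/(Kn)$ times the projector on the span of the $\bm q_z$. Afterwards, by (iii), its eigenvalues are at most $\tau/K$. Splitting a row into $j$ clusters raises the rank of $\bm\Pi$ by $j-1$, and so saves at most $(j-1)\tau/K$. For $j\ge2$, this is less than $(j-1)\Gamma$. Each row is therefore a single cluster.

\smallskip
\emph{Step 5: the small classes.} Multiply lengths by $\sqrt{K'}/\beta$ and masses by $1/\tau$, and write $\bm u_a=\bm A\bm v_a$. Now $o_a$ lies at $\bm u_a$ and has mass $K$, while $t_{ab}$ lies at $\bm x_{ab}=\bm u_a+(1-\sigma)\bm u_b$ and has mass $1/(n-1)$. The price of a cluster becomes $2K'/(K\beta^2)\in[7,9]$. The cluster $S_a$ that contains $o_a$ has a centroid $\bm c_a$ within $\sqrt{9/K}=0.03$ of $\bm u_a$. By (ii), these $n$ clusters are distinct.

Suppose that a further cluster, of mass $\mu_0$, contains only ties. The mass-weighted sum of its points is $\sum_ad_a\bm u_a$, with $0\le d_a\le2$ and $\sum_ad_a\le2\mu_0$. By (ii), this sum has squared norm at most $4\mu_0+\sigma\mu_0^2$, and $\|\bm x_{ab}\|^2\ge1.99$. The cluster thus costs at least $1.9\mu_0-4$. Sending each of its ties $t_{ab}$ to $\bm c_a$ costs at most $1.1\mu_0$ and saves the price of one cluster, which exceeds $4$. So there is no such cluster.

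By (ii), $\bm x_{ab}$ is within $1.04$ of $\bm c_a$, and more than $1.6$ away from $\bm c_e$ for $e\notin\{a,b\}$. Hence $t_{ab}$ lies in $S_a$ or $S_b$. Note that
\[
\bm x_{ab}-\bm u_a=(1-\sigma)\bm u_b,\qquad\bm x_{ab}-\bm u_b=\bm u_a-\sigma\bm u_b .
\]
It follows that $\bm c_a-\bm u_a=\sum_e\xi_e\bm u_e$, where $|\xi_a|\le\sigma/K$ and $0\le\xi_e\le2/(K(n-1))\le\sigma/K$ for $e\ne a$. In particular $\sum_e|\xi_e|\le3/K$, and (ii) gives, for all $a$ and $e$,
\[
|\langle\bm c_a-\bm u_a,\bm u_e\rangle|\le2\sigma/K,\qquad\|\bm c_a-\bm u_a\|^2\le6\sigma/K^2 .
\]
For $e\in\{a,b\}$, the quantities $\|\bm x_{ab}-\bm c_e\|^2$ and $\|\bm x_{ab}-\bm u_e\|^2$ therefore differ by at most $5\sigma/K$. On the other hand,
\[
\|\bm x_{ab}-\bm u_b\|^2-\|\bm x_{ab}-\bm u_a\|^2\ge2\sigma-3\sigma/10>10\sigma/K .
\]
So $t_{ab}\in S_a$ for all $a\ne b$.

The partition is now determined, and it has $Kn+n=k$ clusters. It separates every $t_{ab}$ from $t_{ba}$, so that $\phi(S_a)\ge1/(4(K+1))$ for $a=1,\dots,n$. Hence $\Phi\ge1/(4(K+1)^2)$.
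\end{proof}

\noindent\textbf{Consequence:} For $\eta=\infty$, we have $\lambda_k=O(k^{-2})$, so the classical algorithm returns $\Phi=\Omega(1)=\Omega(k\sqrt{\lambda_k})$. Its bound in Proposition~\ref{prop:main} is thus sharp up to logarithms. On the \emph{same} graph, $\lceil120\log N\rceil$ random signals give $\Phi=O(\log^2k/k)$. Likewise, on the graph built for $\eta=2k$, using $2k$ signals gives $\Phi\ge c$, while using $\lceil120\log N\rceil$ gives $\Phi=O(k^{-3/4}\log^{9/4}k)$.

Comparing $k$-means costs cannot reveal this difference. If squared distances are preserved within factors in $[1/2,3/2]$, the bad classical partition stays within a factor $3$ of the optimal cost for the random features.

\subsection{The dependence on $N$}

For $k=2$, we obtained a bound free of $N$. For $k=3$, the factor $\sqrt{\log N}$ in the classical bound cannot be improved.

\begin{proposition}
There are arbitrarily large connected graphs with $s=1/2$, $\lambda_3<\lambda_4$ and $\lambda_3=O(1/\log N)$, on which every $3$-means optimum for $\bm X=\bm U$ has $\Phi\ge0.15$.
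\end{proposition}

\begin{proof}
Let $\ell=\sum_{j\le n}1/j$. Take two sets $A$ and $B$ of $2n$ nodes each, and a set $D$ of $\lceil10^4n/\ell\rceil$ nodes, with $n$ so large that $|D|\le n$. Let $\nu=|D|/(8n)$. Let $\bm\psi$ be the unit vector supported on $A$ with entries $\pm(2j\ell)^{-1/2}$, $1\le j\le n$. Put the weight $1/(8n)$ on each pair between $D$ and $A\cup B$, the weight $\nu(1+\psi_i\psi_j)/(2n)$ on each pair inside $A$, and the weight $\nu/(2n)$ on each pair inside $B$.

The first three eigenvectors are proportional to $\bm 1$, $\bm g=\bm 1_A-\bm 1_B$ and $\bm\psi$, with eigenvalues $0$, $\nu$ and $2\nu-\nu/(2n)$. The other eigenvalues are $2\nu$, $1/2$ and $1/2+\nu$.

Every set $S$ satisfies $(\sum_{i\in S}\psi_i)^2/|S|\le2/\ell$. The coordinate $\bm\psi$ thus contributes at least $1-6/\ell$ to the cost of any partition into three clusters. Since $\{A,B,D\}$ costs $1$ and $\|\bm g\|^2=4n$, an optimum has $\cost_{\bm g}\le24n/\ell$.

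Call node $i$ stray if $g_i$ is at least $1/2$ away from the mean of $\bm g$ on its cluster. There are at most $96n/\ell\le|D|/100$ strays. The other nodes of a cluster all have the same value of $\bm g$, and each of the three values occurs. So one cluster consists of the non-stray nodes of $D$ and some strays. It has at most $1.01|D|$ nodes, and its cut weighs at least $0.49|D|$. Hence $\Phi\ge0.15$.
\end{proof}

\section{Conclusion}
\label{sec:conc}

With logarithmically many filtered random signals, $k$-means satisfies a Cheeger inequality on every graph, with a polylogarithmic loss. With exact eigenvectors, the worst-case loss is linear in $k$, up to logarithms. Keeping the number of signals small thus protects the quality of the cuts, besides saving time. For this guarantee, an admissible filter matters only through its bandwidth, so a polynomial of moderate order does as well as the ideal low-pass.

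Our constants are large, and the results concern worst cases, not typical datasets. The upper bounds control the mean cut ratio and not the worst cluster. They require the moves of Section~\ref{subsec:local}, and do not cover arbitrary fixed points of Lloyd's iteration. Finally, for $C\log k\le\eta\le k$, we place the worst-case loss between $\eta^{3/4}$ and $\eta$, up to logarithms in $N$. The exact exponent remains open.

\end{document}
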